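\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\F}{\mathcal{F}}

\title{The Decoding Martingale on a Single Trajectory: Sharp Two-Sided Concentration from Realized Token Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a language model samples a text, the differences between its one-hot outputs and its predictive distributions add up to a vector martingale $\bm M_t$. Zhu et al.\ proved that $\|\bm M_t\|_2^2$ has the same expectation as $Q_t=\sum_{i\le t}(1-p(y_i\mid y_{<i}))$. We bound the difference between these two quantities on a single generated text. The bounds are two-sided, hold at all times simultaneously, apply to every autoregressive model, and do not depend on the vocabulary size. Our main result is an inequality of Laurent--Massart type. With probability at least $1-e^{-x}$,
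\[
\|\bm M_t\|_2^2-Q_t\le(4+2\sqrt6)\,\sigma\sqrt x+4bx
\]
for as long as the vector of per-token error masses has Euclidean norm at most $\sigma$ and largest entry at most $b$. Both constants are optimal, and $4+2\sqrt6$ is also the optimal leading constant for the lower tail. With an explicit remainder, the same constants hold when $\sigma$ and $b$ refer only to the sampled tokens and their probabilities. Thus the information that determines $Q_t$ also gives a confidence interval for $\|\bm M_t\|_2^2$.
\end{abstract}

\section{Introduction}

An autoregressive large language model (LLM) produces a distribution over its vocabulary at each step and then draws one token. A user often sees only that token and its probability. It is natural to ask how much this record reveals about the prediction errors accumulated over the whole vocabulary.

Zhu et al.\ \cite{zhu} gave an answer on average. Their main result (Theorems 5 and 6 there) states that the cumulative error vector $\bm M_t$ satisfies
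\begin{equation}\label{eq:source}
\E\|\bm M_\tau\|_2^2=\E Q_\tau,\qquad Q_t=\sum_{i\le t}\bigl(1-p(y_i\mid y_{<i})\bigr),
\end{equation}
where $\tau$ is a fixed time or the bounded output length. This identity does not describe an individual text. For a fair coin, $\|\bm M_t\|_2^2/Q_t$ converges in law to a $\chi^2_1$ variable, so the two quantities need not be close even for very long outputs.

This leaves a question: when does the identity hold approximately for the one text that was generated, and can this be recognized from the realized probabilities? The difficulty is that the model is adaptive. It may change the probability of each token in response to the errors made so far, and no independence or mixing is available.

We answer the question by splitting $Q_t$ according to the sampled token. This gives a vector whose $\ell_1$ norm is $Q_t$. We show that its $\ell_2$ and $\ell_\infty$ norms control the fluctuations of $\|\bm M_t\|_2^2$ around $Q_t$. Our contributions are the following.
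\begin{itemize}
\item We strengthen \eqref{eq:source} to two-sided, time-uniform exponential bounds for every model (Theorem~\ref{thm:main}), and to a variance bound (Theorem~\ref{thm:var}).
\item We give versions whose error terms use only realized token probabilities (Theorems~\ref{thm:obs} and~\ref{thm:free}).
\item We prove that the leading constant $4+2\sqrt6$ in both tails and the constant $4$ in the upper tail cannot be reduced (Theorem~\ref{thm:sharp}).
\end{itemize}

\section{Related Work}

\paragraph{Concentration of Vector Martingales.}
Pinelis \cite{pinelis} proved dimension-free tail bounds for martingale norms. Ju\v{s}kevi\v{c}ius and \v{S}ileikis \cite{js} recently refined the Hoeffding-type bound, and Martinez-Taboada and Ramdas \cite{mtr} obtained an empirical Bernstein inequality. The closest recent work is that of Janz \cite{janz}. He proves self-normalized Bennett inequalities in Hilbert space and a norm bound in terms of the trace and operator norm of the predictable covariance. His Example 3.2 is, up to scaling, the martingale studied here. These results cover more general martingales than ours, but they bound the norm only from above. In our setting, their covariances and empirical variances also require the full predictive vectors.

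\paragraph{Concentration of Quadratic Statistics.}
Laurent and Massart \cite{lm} proved the two-sided Gaussian inequality that serves as our model. For independent tokens, $\|\bm M_t\|_2^2-Q_t$ is a degenerate $U$-statistic plus a sum of independent terms. Bounds involving $\sqrt x$, $x$, $x^{3/2}$ and $x^2$ are then known \cite{glz,hrb}. Related inequalities exist for uniformly ergodic Markov chains \cite{ddl} and for square martingales of counting processes \cite{leg}. We know of no earlier inequality of Laurent--Massart form for arbitrary adaptive categorical sampling.

\paragraph{Supermartingale Methods.}
Our proofs adapt several known ideas. The potential in Lemma~\ref{lem:G} modifies the Gaussian mixture of \cite{rs,dkl}. Mixing each coordinate with a constant is used in multi-stream change detection \cite{xs}. Lemma~\ref{lem:two} is a relative of the inequalities in \cite{fgl}. The exponent in Lemma~\ref{lem:prod} parallels the inequality of Carlen, Lieb and Loss on the sphere \cite{cll}. The union bound over scales is standard \cite{hrms}. Finally, Davis \cite{davis} showed that $\sqrt{3+\sqrt6}$ is the best constant in $\|W_\tau\|_{L^4}\le C\|\sqrt\tau\|_{L^4}$ for Brownian motion. Our leading constant has the same origin, and our extremal models use square-root stopping boundaries as his examples do.

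\section{Preliminaries}

We recall the probabilistic facts used below.

\begin{definition}[Supermartingale]
An integrable process $(U_t)_{t\ge0}$ adapted to a filtration $(\F_t)$ is a supermartingale if $\E[U_t\mid\F_{t-1}]\le U_{t-1}$ for all $t\ge1$.
\end{definition}

By optional stopping, $\E U_\tau\le\E U_0$ for bounded stopping times $\tau$, with equality for martingales.

\begin{theorem}[Ville \cite{ville}]
If $(U_t)$ is a nonnegative supermartingale with $U_0=1$, then $P(\exists t:U_t\ge e^x)\le e^{-x}$ for all $x>0$.
\end{theorem}

We also use a case of the Burkholder--Davis--Gundy inequality \cite{burk}: a simple symmetric random walk $(W_n)$ satisfies $\E\sup_nW_{n\wedge\tau}^4\le C\,\E\tau^2$ for all stopping times $\tau$, with an absolute constant $C$.

For comparison only, we state the Laurent--Massart inequality \cite[Lemma 1]{lm}. If $\bm X$ has independent centered Gaussian coordinates with variance vector $\bm a$, then each of the two bounds
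\begin{equation}\label{eq:LM}
-2\|\bm a\|_2\sqrt x\ \le\ \|\bm X\|_2^2-\|\bm a\|_1\ \le\ 2\|\bm a\|_2\sqrt x+2\|\bm a\|_\infty x
\end{equation}
holds with probability at least $1-e^{-x}$.

\section{Theoretical Analysis}

We first state the concentration inequality in its simplest form. We then express it through realized probabilities and show that its constants are optimal. All proofs are in Appendix~\ref{app}.

\subsection{Notations}

Let $y_1,y_2,\dots$ be random tokens in a finite vocabulary $\V$, with an arbitrary joint law, and let $\F_t=\sigma(y_1,\dots,y_t)$. As in \cite{zhu}, put
\[
g_{t,v}=P(y_t=v\mid\F_{t-1}),\qquad w_{t,v}=\mathbb I_{\{y_t=v\}},\qquad \bm e_t=\bm w_t-\bm g_t,\qquad \bm M_t=\sum_{i\le t}\bm e_i .
\]
Here $\bm g_t$ is the distribution actually sampled, after any temperature scaling or truncation. We write $p_t=g_{t,y_t}$. After the text ends, a padding token is emitted with probability one, which freezes all the processes below.

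\medskip\noindent\textbf{Realized Error Mass} ($\bm A_t$):
\[
A_{t,v}=\sum_{i\le t:\ y_i=v}(1-p_i).
\]
This vector depends only on the sampled tokens and their probabilities, and $\|\bm A_t\|_1=Q_t$.

\medskip\noindent\textbf{Two-Sided Error Mass} ($\bm B_t$):
\[
D_{t,v}=\sum_{i\le t:\ y_i\ne v}g_{i,v},\qquad B_{t,v}=\max(A_{t,v},D_{t,v}).
\]
The numbers $A_{t,v}$ and $D_{t,v}$ are the total upward and downward movements of $M_{t,v}$. Hence $\bm M_t=\bm A_t-\bm D_t$ and $\bm B_t=\bm A_t+\bm M_t^-$, where $\bm M_t^-$ is the coordinatewise negative part.

\medskip\noindent\textbf{Second-Order Discrepancy} ($Z_t$):
\[
Z_t=\|\bm M_t\|_2^2-Q_t=\sum_{v\in\V}\bigl(M_{t,v}^2-A_{t,v}\bigr).
\]
Identity \eqref{eq:source} says that $\E Z_\tau=0$. Throughout the paper,
\[
k=2+\sqrt6,\qquad\text{so that}\qquad k^2=4k+2=2(\sqrt3+\sqrt2)^2 .
\]

\subsection{Concentration of the Second-Order Discrepancy}

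Our main result replaces the expectation of $Z_t$ by bounds on its path.

\begin{theorem}\label{thm:main}
Let $\sigma,b,x>0$. Each of the following inequalities holds with probability at least $1-e^{-x}$, simultaneously for all $t$ such that $\|\bm B_t\|_2\le\sigma$ and $\|\bm B_t\|_\infty\le b$:
\begin{align}
Z_t&\le 2k\,\sigma\sqrt x+4bx,\label{eq:up}\\
-Z_t&\le 2k\,\sigma\sqrt x+2k(b+1)x,\label{eq:low}\\
-Z_t&\le 8k\,(\sigma\sqrt x+x).\label{eq:low2}
\end{align}
For \eqref{eq:low2}, the condition on $\|\bm B_t\|_\infty$ can be omitted.
\end{theorem}

Inequality \eqref{eq:up} has exactly the form of the Gaussian bound \eqref{eq:LM}, although the increments are discrete and arbitrarily dependent. For the lower tail, \eqref{eq:low} has the optimal leading constant, while \eqref{eq:low2} shows that no term in $b$ is needed if a larger constant is allowed.

The same argument bounds the variance of $Z_\tau$, and hence the error of a Monte Carlo check of \eqref{eq:source}.

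\begin{theorem}\label{thm:var}
For every bounded stopping time $\tau$, we have $\E Z_\tau=0$ and
\[
\E Z_\tau^2\le 2k^2\,\E\|\bm B_\tau\|_2^2 .
\]
\end{theorem}

\subsection{Bounds from Realized Token Probabilities}

The vector $\bm B_t$ involves probabilities of tokens that were not sampled. The next theorem replaces it by $\bm A_t$ and keeps the leading constants.

\begin{theorem}\label{thm:obs}
Let $\nu,\sigma,b>0$ and $x\ge1$, and put
\begin{equation}\label{eq:R}
R=\sqrt{\nu/x}+3\sqrt{bx}+4x .
\end{equation}
With probability at least $1-3e^{-x}$, simultaneously for all $t$ such that
\begin{equation}\label{eq:budget}
Q_t\le\nu,\qquad\|\bm A_t\|_2\le\sigma,\qquad\|\bm A_t\|_\infty\le b,
\end{equation}
we have
\[
-2k\sigma\sqrt x-2kbx-18xR\ \le\ Z_t\ \le\ 2k\sigma\sqrt x+4bx+32xR .
\]
Also, with probability at least $1-e^{-x}$, we have $-Z_t\le 8k\bigl((\sigma+\sqrt\nu)\sqrt x+x\bigr)$ at all such times.
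\end{theorem}

For fixed $x$, the remainder $xR$ has order $\sqrt\nu+\sqrt b+1$. The levels $\nu,\sigma,b$ must be chosen in advance. This requirement can be removed at the cost of an iterated logarithm and larger constants.

\begin{theorem}\label{thm:free}
There is an absolute constant $C$ with the following property. Let $\delta\in(0,1)$ and $x_t=\log(1/\delta)+\log\log(e^e+\|\bm A_t\|_2)$. With probability at least $1-\delta$, for all $t\ge0$,
\[
-C\bigl(\|\bm A_t\|_2\sqrt{x_t}+x_t\bigr)\ \le\ \|\bm M_t\|_2^2-Q_t\ \le\ C\bigl(\|\bm A_t\|_2\sqrt{x_t}+\|\bm A_t\|_\infty x_t+x_t^2\bigr).
\]
\end{theorem}

When $Q_t>0$, call $N_t=Q_t^2/\|\bm A_t\|_2^2$ the effective vocabulary size of the text. Since $x_t\ge1$ and $\|\bm A_t\|_\infty\le\|\bm A_t\|_2$, the theorem gives
\begin{equation}\label{eq:rel}
\left|\frac{\|\bm M_t\|_2^2}{Q_t}-1\right|\le C\left(\frac{2x_t}{\sqrt{N_t}}+\frac{x_t^2}{Q_t}\right).
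\end{equation}
So the expectations in \eqref{eq:source} can be dropped, with small relative error, when the realized error mass is large and spread over many tokens. This condition can be checked from the text and its token probabilities.

\subsection{Optimality of the Constants}

One may ask whether a constant above can be lowered by enlarging the other terms. For $2k$ and $4$ it cannot. For a model with bounded output length $\tau$, let
\[
\mathcal E_B=\{Q_\tau\le\nu,\ \|\bm B_\tau\|_2\le\sigma,\ \|\bm B_\tau\|_\infty\le b\},
\]
and define $\mathcal E_A\supseteq\mathcal E_B$ in the same way with $\bm A_\tau$. Let $R$ be as in \eqref{eq:R}.

\begin{theorem}\label{thm:sharp}
Fix $C>0$, $0<c_1<2k$ and $0<c_2<4$. For each event below, there are a model of bounded length and numbers $\nu,\sigma,b>0$, $x\ge1$ for which the event has probability greater than $Ce^{-x}$:
\begin{enumerate}
\item[(a)] $\mathcal E_B\cap\{\pm Z_\tau>c_1\sigma\sqrt x+C(bx+xR)\}$, for either choice of sign;
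\item[(b)] $\mathcal E_B\cap\{Z_\tau>c_2bx+C(\sigma\sqrt x+xR)\}$;
\item[(c)] $\mathcal E_B\cap\{-Z_\tau>x/3+C(\sigma\sqrt x+bx)\}$;
\item[(d)] $\mathcal E_A\cap\{Z_\tau>x^2/5+C(\sigma\sqrt x+bx+\sqrt{\nu x}+\sqrt b\,x^{3/2})\}$.
\end{enumerate}
Moreover, the constant $2k^2$ in Theorem~\ref{thm:var} is optimal.
\end{theorem}

Parts (a) and (b) apply to both Theorem~\ref{thm:main} and Theorem~\ref{thm:obs}. Part (c) shows that the term of order $x$ in \eqref{eq:low} and \eqref{eq:low2} is necessary. Part (d) shows that a term of order $x^2$ is necessary once $\bm B_t$ is replaced by $\bm A_t$.

\section{Examples}

We report no experiments. Two models that can be analyzed exactly illustrate the bounds.

\subsection{Uniform Sampling}
Suppose the tokens are independent and uniform on $K\ge2$ symbols. As $t\to\infty$, we have $N_t\to K$, and Pearson's theorem shows that $\|\bm M_t\|_2^2/Q_t$ converges in law to $\chi^2_{K-1}/(K-1)$. The limit has standard deviation $\sqrt{2/(K-1)}$. Thus the rate $N_t^{-1/2}$ in \eqref{eq:rel} is the correct one.

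\subsection{Relationship with Existing Norm Bounds}
Let $n$ be a perfect square. For $n$ steps, choose uniformly from a new pair of tokens. Then choose uniformly from one further pair for $\sqrt n$ steps. Here $\|\bm B_\tau\|_2\le\sqrt n$ and $\|\bm B_\tau\|_\infty\le\sqrt n/2$, so Theorem~\ref{thm:main} gives $|Z_\tau|=O(\sqrt n)$ at any fixed confidence level.

The predictable covariance $V=\sum_t(\operatorname{diag}\bm g_t-\bm g_t\bm g_t^\top)$ has trace $Q_\tau=(n+\sqrt n)/2$ and operator norm $\sqrt n/2$. Hence even an ideal trace and operator norm bound,
$\|\bm M_\tau\|_2\le\sqrt{\operatorname{tr}V}+\sqrt{2\|V\|_{\rm op}\,x}$,
gives only $Z_\tau\le O(n^{3/4})$, and it gives no lower bound.

\section{Conclusion and Discussion}

The second-moment identity for autoregressive decoding has a single-trajectory form. The three norms of the realized error mass $\bm A_t$ give the center and the width of a confidence interval for $\|\bm M_t\|_2^2$, and we have determined the optimal leading constants.

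These constants describe the worst case over adaptive models and may be conservative for natural text. We have not optimized the remainder in Theorem~\ref{thm:obs}. We also leave open whether \eqref{eq:low} and \eqref{eq:low2} can be merged into the single bound $-Z_t\le2k\sigma\sqrt x+Cx$.

\appendix
\section{Proof}\label{app}

We build a supermartingale for each token and then multiply their square roots.

\subsection{Supermartingale Lemmas}

\begin{lemma}\label{lem:prod}
For each $v\in\V$, let $(U_{t,v})_{t\ge0}$ be a positive supermartingale with $U_{0,v}=1$. Suppose that, given $\F_{t-1}$, the value of $U_{t,v}$ depends only on $w_{t,v}$. Then $\prod_vU_{t,v}^{1/2}$ is a supermartingale, and for $x>0$,
\[
P\Bigl(\exists t:\ \sum_v\log U_{t,v}\ge2x\Bigr)\le e^{-x}.
\]
\end{lemma}

\begin{proof}
Condition on $\F_{t-1}$ and write $g_v=g_{t,v}$. Let $U_{t,v}$ equal $r_v\xi_v^2$ if $y_t=v$ and $r_v$ otherwise, where $r_v,\xi_v>0$. Put $I=\{v:\xi_v\ge1\}$. The inequality $\prod(1+c_v)\ge1+\sum c_v$ holds when the numbers $c_v\ge-1$ all have the same sign. Applying it on $I$ and on its complement, and then using Cauchy--Schwarz, we get
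\[
\prod_v\bigl(1+g_v(\xi_v^2-1)\bigr)\ge\Bigl(\sum_{v\in I}g_v\xi_v^2+\sum_{v\notin I}g_v\Bigr)\Bigl(\sum_{v\in I}g_v+\sum_{v\notin I}g_v\xi_v^2\Bigr)\ge\Bigl(\sum_vg_v\xi_v\Bigr)^2 .
\]
Multiplying by $\prod_vr_v$ and taking square roots gives
\[
\E\Bigl[\prod_vU_{t,v}^{1/2}\Bigm|\F_{t-1}\Bigr]\le\prod_v\E[U_{t,v}\mid\F_{t-1}]^{1/2}\le\prod_vU_{t-1,v}^{1/2}.
\]
Ville's inequality completes the proof.
\end{proof}

Call a function $f:[0,\infty)^2\to\mathbb R$ \emph{admissible} if, for all $a,d\ge0$,
\begin{equation}\label{eq:adm}
g\,f(a+h,d)+h\,f(a,d+g)\le f(a,d)\qquad\text{whenever }g,h\ge0,\ g+h=1 .
\end{equation}
In that case $f(A_{t,v},D_{t,v})$ is a supermartingale, and its next value depends only on $w_{t,v}$ given the past. Condition \eqref{eq:adm} is trivial when $gh=0$. For a state $(a,d)$ we write
\[
m=a-d,\qquad B=\max(a,d),\qquad z=m^2-a .
\]
Since $g(m+h)^2+h(m-g)^2=m^2+gh$, the function $z$ satisfies \eqref{eq:adm} with equality.

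\begin{lemma}\label{lem:two}
Let $g,h>0$, $g+h=1$ and $\beta\ge0$. Suppose that one of the numbers $X,Y$ is at most $-\beta$ and the other is at most $1-e^{-\beta}$. Then $ge^{hX}+he^{gY}\le1$. In particular, it suffices that the other is at most $\beta-\beta^2/2$.
\end{lemma}

\begin{proof}
By symmetry and monotonicity, assume $\beta>0$, $Y=-\beta$ and $X=1-e^{-\beta}$. We use $e^u-1\le u/(1-u/2)$ for $0\le u<2$, and the fact that $u\coth u$ increases for $u>0$:
\[
\frac h{e^{hX}-1}\ge\frac1X-\frac h2=\frac12\coth\frac\beta2+\frac g2\ge\frac g2\coth\frac{g\beta}2+\frac g2=\frac g{1-e^{-g\beta}} .
\]
This rearranges to the claim. The last assertion follows from $\beta-\beta^2/2\le1-e^{-\beta}$.
\end{proof}

The next lemma is the main step. It shows that the Gaussian mixture remains an exact supermartingale for discrete increments if $a$ is replaced by $\max(a,d)$ in the denominator of the exponent.

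\begin{lemma}\label{lem:G}
For every $r>0$, the function
\[
G_r(a,d)=\sqrt{\frac r{r+a}}\,\exp\left(\frac{(a-d)^2}{2(r+\max(a,d))}\right)
\]
is admissible.
\end{lemma}

\begin{proof}
Fix $g,h>0$ with $g+h=1$. Put $S=r+a$ and $T=r+d$, so that $m=S-T$, and let
\[
\phi(S,T)=\frac{(S-T)^2}{2\max(S,T)},\qquad N=S+\frac h2,\qquad\eta=\frac g2-m,\qquad L=\frac{\log(1+h/S)}{2h}.
\]
Convexity of $s\mapsto1/s$ gives $L\ge1/(2N)$. We must show $ge^{hX}+he^{gY}\le1$, where
\[
X=\frac{\phi(S+h,T)-\phi(S,T)}h-L,\qquad Y=\frac{\phi(S,T+g)-\phi(S,T)}g .
\]
We verify the hypothesis of Lemma~\ref{lem:two}. Note that $\phi$ is symmetric, that $\phi(S,T)=S/2-T+T^2/(2S)$ for $S\ge T$, and that $S+\eta=T+g/2$.

\medskip\noindent\emph{Case 1: $\eta\le0$.} Put $\beta=-\eta/S$. We have $\phi(S,T)=m^2/(2S)$ and $\phi(S,T+g)\le(m-g)^2/(2S)$, so $Y\le-\beta$. Since $S(S+h)\le N^2$,
\[
1-2X=\frac{T^2}{S(S+h)}+2L\ge\frac{T^2}{N^2}+\frac1N .
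\]
The expression $(T+g/2)^2/S^2-T^2/N^2$ increases in $T\ge0$. In this case $T\le S-g/2=N-1/2$, so the expression is at most $1-(1-\frac1{2N})^2\le1/N$. Therefore
\[
1-2X\ge\frac{(T+g/2)^2}{S^2}=(1-\beta)^2,
\]
that is, $X\le\beta-\beta^2/2$.

\medskip\noindent\emph{Case 2: $\eta>0$.} Put $\beta=\eta/(S+\eta)\in(0,1)$. We first show $Y\le\beta-\beta^2/2$. If $m\le0$, then
\[
1-2Y=\frac{S^2}{T(T+g)}\ge\frac{S^2}{(T+g/2)^2}=(1-\beta)^2 .
\]
If $m>0$, then $\eta<g/2$, so $T+g\ge S+2\eta>S$. Hence $\phi(S,T+g)=(m-g)^2/(2(T+g))$ and $\phi(S,T)\ge m^2/(2(T+g))$. This gives
\[
Y\le\frac\eta{T+g}\le\frac\eta{S+2\eta}=\frac\beta{1+\beta}\le\beta-\frac{\beta^2}2 .
\]

It remains to show $X\le-\beta$. Observe that $m+h/2=1/2-\eta=N-T$.

If $\eta\ge1/2$, then $N\le T\le S+\eta$. We have $\phi(S,T)=m^2/(2T)$ and $\phi(S+h,T)\le(m+h)^2/(2T)$, so
\[
X+\beta\le\frac{1/2-\eta}T+\frac\eta{S+\eta}-\frac1{2N}\le\frac1{2(S+\eta)}-\frac1{2N}\le0 .
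\]

If $\eta<1/2$, then $T<S+h$. Now $\phi(S+h,T)=(m+h)^2/(2(S+h))$ and $\phi(S,T)\ge m^2/(2(S+h))$. Let $\omega=\sqrt{S/(S+h)}$, so that $1/(S+h)=(1-\omega^2)/h$. By the arithmetic-geometric mean inequality and $h\le1$,
\begin{align*}
X+\beta+L&\le\frac{1/2-\eta}{S+h}+\frac\eta{S+\eta}
=1+\frac{S+1/2}{S+h}-\Bigl(\frac{S+\eta}{S+h}+\frac S{S+\eta}\Bigr)\\
&\le(1-\omega)^2+\frac{1-\omega^2}{2h}
\le\frac1h\Bigl((1-\omega)+\frac{(1-\omega)^2}2\Bigr)\le\frac{-\log\omega}h=L .\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{lem:H}
The function $H=z^2-4m^2B+2a^2$ is admissible, vanishes at $(0,0)$, and satisfies
\[
H\ge z^2-4zB-2B^2=(z-kB)^2+2\sqrt6\,B(z-kB).
\]
\end{lemma}

\begin{proof}
For fixed $(a,d)$ and $r\to\infty$,
\[
\log G_r=\frac z{2r}+\frac{a^2-2m^2B}{4r^2}+O(r^{-3}),\qquad\text{so}\qquad G_r=1+\frac z{2r}+\frac H{8r^2}+O(r^{-3}).
\]
Thus $H$ is the pointwise limit of the admissible functions $8r^2(G_r-1-z/(2r))$, and is itself admissible. Substituting $m^2=z+a$ gives $H=z^2-4zB-2B^2+2(B-a)^2$. The last identity in the statement holds because the roots of $s^2-4s-2$ are $k$ and $k-2\sqrt6$.
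\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}[Proof of \eqref{eq:up}]
For $0<\lambda<1/(2b)$, put
\[
\gamma=1-2\lambda b,\qquad\mu=\frac{\sqrt3\,\gamma}{\sqrt3+\sqrt2},\qquad r=\frac\mu{2\lambda},\qquad U=1-\mu+\mu G_r .
\]
The function $U$ is positive and admissible, and $U(0,0)=1$.

Consider a state with $B\le b$. Let $q=\mu+2\lambda B=2\lambda(r+B)$, so that $1-q\ge\gamma-\mu>0$. Write $\mathrm{kl}(q,\mu)=q\log\frac q\mu+(1-q)\log\frac{1-q}{1-\mu}$. Jensen's inequality with weights $q$ and $1-q$ gives
\[
\log U\ge q\log G_r-\mathrm{kl}(q,\mu)=\lambda m^2-\frac q2\log\Bigl(1+\frac ar\Bigr)-\mathrm{kl}(q,\mu).
\]
By concavity, $\log(1+a/r)\le\log(1+B/r)-(B-a)/(r+B)$, and $1+B/r=q/\mu$. Hence
\[
\log U\ge\lambda z-\Psi(q),\qquad\text{where}\quad\Psi(s)=\frac12\Bigl(s\log\frac s\mu-s+\mu\Bigr)+\mathrm{kl}(s,\mu).
\]
We have $\Psi(\mu)=\Psi'(\mu)=0$. For $s\in[\mu,q]$,
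\[
\Psi''(s)=\frac3{2s}+\frac1{1-s}\le\frac3{2\mu}+\frac1{\gamma-\mu}=\frac{(\sqrt3+\sqrt2)^2}{2\gamma}=\frac{k^2}{4\gamma}.
\]
Since $q-\mu=2\lambda B$, it follows that $\log U\ge\lambda z-k^2\lambda^2B^2/(2\gamma)$.

Apply Lemma~\ref{lem:prod} to $U(A_{t,v},D_{t,v})$. With probability at least $1-e^{-x}$, at all times considered in the theorem,
\[
Z_t\le\frac{2x}\lambda+\frac{k^2\sigma^2}{2(1/\lambda-2b)} .
\]
The choice $1/\lambda=2b+k\sigma/(2\sqrt x)$ gives \eqref{eq:up}.
\end{proof}

\begin{proof}[Proof of \eqref{eq:low} and \eqref{eq:low2}]
Let $\alpha=k/(2\sqrt6)>0.9$. For $\lambda>0$, the function $U=1-\lambda z+\alpha\lambda^2H$ is admissible and $U(0,0)=1$. Put $u=k\lambda B$ and $\zeta=\lambda z-u$. By Lemma~\ref{lem:H},
\begin{equation}\label{eq:Ulow}
U\ge1-u-\zeta+u\zeta+\alpha\zeta^2\ge(1-u)(1-\zeta+\alpha\zeta^2).
\end{equation}
Suppose $u<1$. Since $z\ge-B$, we have $\zeta\ge-(1+1/k)u\ge-5/4$. The function $(e^s-1-s)/s^2$ increases on $\mathbb R$ and is below $0.8$ at $s=5/4$. Therefore $1-\zeta+\alpha\zeta^2\ge e^{-\zeta}$. So for $u<1$ we have $U>0$ and
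\begin{equation}\label{eq:logU}
\log U\ge-\lambda z+u+\log(1-u)\ge-\lambda z-\frac{u^2}{2(1-u)} .
\end{equation}

For \eqref{eq:low}, take $1/\lambda=k(b+1)+k\sigma/(2\sqrt x)$. Let $U_{t,v}$ be the process $U(A_{t,v},D_{t,v})$ stopped when $B_{t,v}$ first exceeds $b$. The process $B_{t,v}$ is nondecreasing with steps at most $1$. Hence $u<1$ up to and including the stopping time, and Lemma~\ref{lem:prod} applies. If $\|\bm B_t\|_\infty\le b$, no coordinate has been stopped. So with probability at least $1-e^{-x}$, at all times considered,
\[
-Z_t\le\frac{2x}\lambda+\frac{k^2\sigma^2}{2(1/\lambda-kb)}\le2k\sigma\sqrt x+2k(b+1)x .
\]

For \eqref{eq:low2}, take $1/\lambda=4k+2k\sigma/\sqrt x$, and stop coordinate $v$ when $k\lambda B_{t,v}$ first exceeds $1/2$. At that time $u\le3/4$, so Lemma~\ref{lem:prod} again applies. By \eqref{eq:Ulow}, the stopped value is at least $\frac14(1-\frac1{4\alpha})>\frac16$. We claim that
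\[
\log U_{t,v}\ge-\lambda z-8u^2,
\]
where $z$ and $u$ are evaluated at the current state $(A_{t,v},D_{t,v})$. Before stopping this follows from \eqref{eq:logU}. From the stopping time on, we have $u>1/2$ and $-\lambda z\le u/k$, and
\[
\log6+u/k\le(4\log6+2/k)u^2\le8u^2 ,
\]
which proves the claim. So with probability at least $1-e^{-x}$, whenever $\|\bm B_t\|_2\le\sigma$,
\[
-Z_t\le\frac{2x}\lambda+8k^2\lambda\sigma^2\le8k(\sigma\sqrt x+x).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:var}}

\begin{proof}
Let $z_{t,v}=M_{t,v}^2-A_{t,v}$. Its increment at time $t$ is $c_ve_{t,v}$, where $c_v=2M_{t-1,v}-g_{t,v}$. Thus $Z_t$ is a martingale and $\E Z_\tau=0$. The conditional variance of its increment is
\[
\frac12\sum_{v\ne v'}g_{t,v}g_{t,v'}(c_v-c_{v'})^2\le2\sum_vc_v^2g_{t,v}(1-g_{t,v}).
\]
Orthogonality of martingale increments gives $\E Z_\tau^2\le2\sum_v\E z_{\tau,v}^2$. Lemma~\ref{lem:H}, optional stopping and Cauchy--Schwarz give
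\[
\|z_{\tau,v}\|_{L^2}^2\le4\|z_{\tau,v}\|_{L^2}\|B_{\tau,v}\|_{L^2}+2\|B_{\tau,v}\|_{L^2}^2 .
\]
Hence $\|z_{\tau,v}\|_{L^2}\le k\|B_{\tau,v}\|_{L^2}$. Square and sum over $v$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:obs}}

\begin{proof}
The times satisfying \eqref{eq:budget} form an initial interval. Since $\|\bm A_t\|_2^2\le Q_t\|\bm A_t\|_\infty$, we may assume $\sigma\le\sqrt{\nu b}$.

\medskip\noindent\emph{Step 1: with probability at least $1-e^{-x}$, $\|\bm M_t^-\|_\infty\le R$ at all times satisfying \eqref{eq:budget}.}
Put $\theta=1/(2+\sqrt{b/x})\le1/2$ and $F_{t,v}=-\theta M_{t,v}-\theta^2A_{t,v}$. The function $\exp(\theta d-(\theta+\theta^2)a)$ is admissible, by Lemma~\ref{lem:two} with $\beta=-\log(1-\theta)\le\theta+\theta^2$. So each $e^{F_{t,v}}$ is a supermartingale. Since $\sum_vM_{t,v}=0$,
\[
\Gamma_t:=\sum_v\bigl(e^{F_{t,v}}-1-F_{t,v}\bigr)=\sum_v\bigl(e^{F_{t,v}}-1\bigr)+\theta^2Q_t .
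\]
Every term in the definition of $\Gamma_t$ is nonnegative. Let $\rho$ be the first time at which $Q_t>\nu$ or $\Gamma_t\ge\theta^2(\nu+1)e^x$. Optional stopping gives $\E\Gamma_{\rho\wedge t}\le\theta^2(\nu+1)$ for every $t$. By Markov's inequality,
\begin{equation}\label{eq:Gamma}
P\bigl(\exists t:\ Q_t\le\nu,\ \Gamma_t\ge\theta^2(\nu+1)e^x\bigr)\le e^{-x}.
\end{equation}

Now suppose $M_{t,v}\le-R$ and $A_{t,v}\le b$, and put $s=\theta\sqrt{\nu/x}$. Since $\theta b\le\sqrt{bx}$,
\[
F_{t,v}\ge\theta(R-\sqrt{bx})=s+2x\ge2 .
\]
We have $e^F-1-F\ge e^F/2$ for $F\ge2$, as well as $e^s\ge1+s^2$ and $e^x\ge2x$. Therefore
\[
\Gamma_t\ge\tfrac12e^{s+2x}\ge(1+s^2)xe^x\ge\theta^2(\nu+1)e^x .
\]
Step 1 follows from \eqref{eq:Gamma}. On its event, $\|\bm B_t\|_\infty\le b+R$ at all times satisfying \eqref{eq:budget}.

\medskip\noindent\emph{Step 2: the upper bound.}
Let $\Lambda=2k\sigma\sqrt x+4bx+32xR$. Work on the event of Step 1 and on the event that \eqref{eq:up} holds with parameters $\sigma+\sqrt{\nu+\Lambda}+1$ and $b+R$. Suppose there is a first time $t$ that satisfies \eqref{eq:budget} and has $Z_t>\Lambda$. Then $\|\bm M_{t-1}\|_2^2\le\nu+\Lambda$. Since $\bm M_t^-\le\bm M_{t-1}^-+\bm g_t$ coordinatewise, we get $\|\bm B_t\|_2\le\sigma+\sqrt{\nu+\Lambda}+1$. Hence
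\[
Z_t\le2k\sigma\sqrt x+4bx+2k\bigl(\sqrt{\nu+\Lambda}+1\bigr)\sqrt x+4xR .
\]
From $R^2\ge(R-4x)^2+4xR$, $x\ge1$ and $\sigma\le\sqrt{\nu b}$, we obtain
\[
8xR^2\ge8\bigl(\nu+6x\sqrt{\nu b}+9bx^2\bigr)+32x^2R\ge\nu+\Lambda .
\]
Also $\sqrt x\le xR/4$. Since $2k(\sqrt8+1/4)+4<32$, we conclude that $Z_t\le\Lambda$, a contradiction.

\medskip\noindent\emph{Step 3: the lower bounds.}
If $Z_t<0$ and \eqref{eq:budget} holds, then $\|\bm M_t\|_2\le\sqrt\nu$, so $\|\bm B_t\|_2\le\sigma+\sqrt\nu$. Apply \eqref{eq:low} with parameters $\sigma+\sqrt\nu$ and $b+R$. The amount added to $2k\sigma\sqrt x+2kbx$ is
\[
2k(\sqrt{\nu x}+x+xR)\le4kxR\le18xR .
\]
We have excluded three events, each of probability at most $e^{-x}$. The last assertion of the theorem is \eqref{eq:low2} with parameter $\sigma+\sqrt\nu$, and does not need Step 1.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:free}}

\begin{proof}
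Let $h_t=1-p_t$. We have $\|\bm e_t\|_2^2=h_t^2+\sum_{v\ne y_t}g_{t,v}^2\le2h_t^2$. Therefore
\[
\E[h_t\mid\F_{t-1}]=1-\|\bm g_t\|_2^2=\E[\|\bm e_t\|_2^2\mid\F_{t-1}]\le2\,\E[h_t^2\mid\F_{t-1}].
\]
The variable $\xi_t=(h_t-3h_t^2)/4$ satisfies $|\xi_t|\le h_t/2$. Using $e^\xi\le1+\xi+\xi^2$ for $|\xi|\le1$, we get $\E[e^{\xi_t}\mid\F_{t-1}]\le1$. Also $\sum_{i\le t}h_i^2\le\|\bm A_t\|_2^2$. By Ville's inequality, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:Q}
Q_t\le3\|\bm A_t\|_2^2+4\log(2/\delta)\qquad\text{for all }t .
\end{equation}

For all integers $i\ge j\ge0$, apply both assertions of Theorem~\ref{thm:obs} with
\[
\sigma=2^i,\qquad b=2^j,\qquad x=\log\bigl(8(i+2)^3/\delta\bigr),\qquad\nu=3\sigma^2+4x .
\]
The total failure probability is at most $\frac\delta2\sum_{i\ge0}(i+1)(i+2)^{-3}\le\delta/2$.

Given $t$, choose the smallest $i,j\ge0$ with $\|\bm A_t\|_2\le2^i$ and $\|\bm A_t\|_\infty\le2^j$. Then $j\le i$, and \eqref{eq:budget} holds by \eqref{eq:Q}. Moreover $\sigma\le2\|\bm A_t\|_2+1$, $b\le2\|\bm A_t\|_\infty+1$, and $x$ is at most an absolute constant times $x_t$. Finally,
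\[
\sqrt{\nu x}\le2\sigma\sqrt x+2x,\qquad\sqrt b\,x^{3/2}\le bx+x^2 .
\]
The upper bound and the last assertion of Theorem~\ref{thm:obs} now give the two claimed inequalities.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}

A \emph{block} is a model that chooses uniformly between two tokens until a bounded stopping time $\tau$. Let $W_n$ be the difference between the two counts, which is a simple symmetric random walk. Then
\begin{equation}\label{eq:block}
Q_\tau=\frac\tau2,\qquad Z_\tau=\frac{W_\tau^2-\tau}2,\qquad B_{\tau,v}=\frac{\tau+|W_\tau|}4\quad\text{for both tokens }v .
\end{equation}

\begin{lemma}\label{lem:block}
For every $\varepsilon>0$ there is a block with $\tau\ge1$ such that
\[
\E Z_\tau^2\ge(2k^2-\varepsilon)\,\E\|\bm B_\tau\|_2^2\qquad\text{and}\qquad\E Q_\tau\le\varepsilon\,\E\|\bm B_\tau\|_2^2 .
\]
\end{lemma}

\begin{proof}
Fix $c\in(1,3+\sqrt6)$, so that $c^2-6c+3<0$. For a large integer $n_0\ge6$, let
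\[
\tau_*=\inf\{n\ge n_0:W_n^2\le cn\}.
\]
We claim that $\E\tau_*^2=\infty$. Suppose not. Direct expansion shows that
\[
K_n=W_n^4-6nW_n^2+3n^2+2n
\]
is a martingale. By the Burkholder--Davis--Gundy inequality, $\sup_n|K_{n\wedge\tau_*}|$ is integrable. So $K_{\tau_*}$ and $K_{n_0}$ have the same mean on the event $\{W_{n_0}=n_0\}$. On this event $K_{n_0}>0$, $\tau_*>n_0$, and
\[
\sqrt{c(\tau_*-1)}-1\le|W_{\tau_*}|\le\sqrt{c\tau_*}.
\]
Thus $K_{\tau_*}=\tau_*^2\bigl(c^2-6c+3+O(n_0^{-1/2})\bigr)$ there, which is negative if $n_0$ is large. This contradiction proves the claim.

Now take $\tau=\tau_*\wedge n$ and let $n\to\infty$, so that $\|\tau\|_{L^2}\to\infty$. On $\{\tau>n_0\}$ we have $|W_\tau|\ge\sqrt{c(\tau-1)}-1$. Hence, on the whole sample space,
\[
(c-1)\tau\le|W_\tau^2-\tau|+C'\sqrt\tau ,
\]
with $C'$ depending only on $c$ and $n_0$. Also $\E W_\tau^2=\E\tau\le\|\tau\|_{L^2}$. By \eqref{eq:block},
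\[
\E Z_\tau^2\ge\frac{(c-1)^2-o(1)}4\,\E\tau^2,\qquad\E\|\bm B_\tau\|_2^2=\frac{1+o(1)}8\,\E\tau^2,\qquad\E Q_\tau=o(\E\tau^2).
\]
Since $c-1$ can be taken arbitrarily close to $k$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Lemma~\ref{lem:block} proves the assertion about Theorem~\ref{thm:var}. Below, $\xi$ is a standard normal variable.

(a) By Lemma~\ref{lem:block}, we can choose a block and numbers $\sigma_0^2>\E\|\bm B_\tau\|_2^2$ and $\nu_0>\E Q_\tau$ such that
\[
\gamma:=\frac{c_1\sigma_0+C\sqrt{\nu_0}}{\sqrt{2\,\E Z_\tau^2}}<1 .
\]
Concatenate $n$ independent copies of this block on disjoint pairs of tokens. The quantities $Z$, $Q$ and $\|\bm B\|_2^2$ add over the blocks. Take $\sigma=\sigma_0\sqrt n$ and $\nu=\nu_0n$, and let $b$ be the maximal length of one block. Fix $x$ and let $n\to\infty$. The law of large numbers gives $P(\mathcal E_B)\to1$. By the central limit theorem, for either sign, the probability in (a) tends to $P(\xi>\gamma\sqrt{2x})$. This exceeds $Ce^{-x}$ when $x$ is large.

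(b) Use one block of fixed length $n$. Choose $\varepsilon>0$ with $(1+\varepsilon)c_2<4$, and take $b=(1+\varepsilon)n/4$, $\sigma=\sqrt2\,b$ and $\nu=n/2$. For fixed $x$ and $n\to\infty$, we have $P(\mathcal E_B)\to1$ and $xR=O(\sqrt n)$. By \eqref{eq:block}, the probability in (b) tends to
\[
P\Bigl(\xi^2>1+\tfrac{1+\varepsilon}2\bigl(c_2x+C\sqrt{2x}\bigr)\Bigr).
\]
As $x\to\infty$, this is $\exp\bigl(-(1+\varepsilon)c_2x/4+o(x)\bigr)$, which eventually exceeds $Ce^{-x}$.

(c) At each of $n$ steps, use two new tokens with probabilities $1-\varepsilon$ and $\varepsilon$, where $\varepsilon=x/(2n)$. As $n\to\infty$, the probability that the first token is chosen every time tends to $e^{-x/2}$. On this event,
\[
Q_\tau=x/2,\qquad\|\bm M_\tau\|_2^2=\|\bm B_\tau\|_2^2=2n\varepsilon^2\to0,\qquad\|\bm B_\tau\|_\infty=\varepsilon\to0 .
\]
Take $\nu=x/2$, $\sigma^2=2n\varepsilon^2$ and $b=\varepsilon$. Choose $x$ large and then $n$ large.

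(d) At each of $n$ steps, give probability $1/2$ to one fixed token and $1/2$ to a new token. With probability $2^{-n}$ the fixed token never appears. Then $\mathcal E_A$ holds with $\nu=n/2$, $\sigma=\sqrt n/2$ and $b=1/2$, while $Z_\tau=(n^2-n)/4$. Take $x=n$. The terms multiplied by $C$ in (d) are $O(n^{3/2})$, and $2^{-n}>Ce^{-n}$ for large $n$.
\end{proof}

\end{document}
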